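\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbf{Po}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{Learning Coefficient of Poisson Mixture\\ by Hermite Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Poisson mixture with redundant components is a singular model, and its
Bayesian generalization error is governed by the real log canonical threshold
(RLCT). Sato and Watanabe determined this number for every dimension and all
numbers of components. In this paper, we give a short and self-contained proof
of their theorem. Interpolation at the true components yields one normal form,
valid near every true parameter, in which the redundant components are separated
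from each other. The upper and lower bounds, as well as the multiplicity, then
follow from a single elementary integral.
\end{abstract}

\section{Introduction}

This section recalls the Bayesian setting and the model. The main symbols are
listed in Table~\ref{tab}.

Let $X_1,\dots,X_n$ be independent observations from a distribution $q(x)$ on
$\mathbb{Z}_{\ge0}^M$. Given a model $p(x|w)$ and a prior density $\varphi$ on a
compact set $W$, the free energy and the generalization error are
\[
F_n=-\log\int_W\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw,\qquad
G_n=-\sum_x q(x)\log E_w[p(x|w)],
\]
where $E_w$ is the posterior mean. Suppose that $q=p(\cdot|w_0)$ for some
$w_0\in W$, and put
\[
L(w)=-\sum_x q(x)\log p(x|w),\qquad K(w)=L(w)-L(w_0).
\]
The \emph{learning coefficient}, or \emph{RLCT}, of a bounded function
$\Phi\ge0$ is the supremum $\lambda$ of those $s$ for which the zeta function
\[
\zeta(z)=\int_W\Phi(w)^z\varphi(w)\,dw
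\]
converges at $z=-s$. When $\zeta$ is continued meromorphically, $-\lambda$ is
its largest pole, and the order $m$ of this pole is the \emph{multiplicity}.
In Watanabe's general theory \cite{W01,W09}, the RLCT of $K$ is the coefficient
in the expansion
\begin{equation}\label{eq:general}
\E[G_n]=L(w_0)+\frac{\lambda}{n}+o\Big(\frac1n\Big).
\end{equation}
Among mixture models, RLCTs have been studied for Vandermonde matrix type
singularities \cite{A10}, Poisson mixtures \cite{SW18,SW}, multinomial mixtures
with two components \cite{WW}, and binomial mixtures at nonsingular true
parameters \cite{Ku}.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline
$M$ & dimension of an observation\\
$H$, $r$ & numbers of components of the model and of $q$\\
$[i:j]$ & $\{i,i+1,\dots,j\}$\\
$b^x$, $x!$ & multi-index power and factorial\\
$|\cdot|$, $|\cdot|_1$ & Euclidean norm and $\ell^1$ norm\\
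$\nu(f)$ & $\int f\,d\nu$, taken entrywise if $f$ is a vector\\
$f\lesssim g$ & $f\le Cg$ for a constant $C>0$\\
$f\asymp g$ & $f\lesssim g$ and $g\lesssim f$\\ \hline
\end{tabular}
\caption{Symbols}\label{tab}
\end{table}

For $b\in\R_{>0}^M$, the Poisson distribution is
\[
\Po(x|b)=\rho(b)\frac{b^x}{x!},\qquad \rho(b)=e^{-|b|_1}.
\]
The mixture with $H$ components is
\[
p(x|w)=\sum_{k=1}^H a_k\Po(x|b_k),\qquad
w=(a_k,b_k)_{k=1}^H\in\Omega:=\Delta\times(\R_{>0}^M)^H,
\]
where $\Delta=\{a_k\ge0,\ \sum_k a_k=1\}$. The measure $dw$ is Lebesgue measure
in $a_2,\dots,a_H,b_1,\dots,b_H$. It does not change when the components are
renumbered.

\section{Main Result}\label{sec:main}

This section fixes the assumptions and describes the result. Let $1\le r\le H$
and
\[
q(x)=\sum_{j=1}^r a_j^*\Po(x|b_j^*),
\]
where the weights $a_j^*$ are positive and the points $b_j^*\in\R_{>0}^M$ are
distinct. Let $w^*$ be the true parameter with $(a_j,b_j)=(a_j^*,b_j^*)$ for
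$j\le r$ and $(a_k,b_k)=(0,b_1^*)$ for $k>r$. Sato and Watanabe \cite{SW} take
$W$ sufficiently large and the prior smooth and positive at the true parameters.
We need only the following.
\begin{quote}
{\bf Assumption.} The compact set $W\subset\Omega$ contains a neighborhood of
$w^*$ in $\Omega$. The prior is bounded on $W$ and bounded away from zero near
$w^*$.
\end{quote}
Besides $K$, we consider
\begin{align*}
D(w)&=\sum_x\big(p(x|w)-q(x)\big)^2,\\
V(w)&=\sum_{l\in[0:H+r-1]^M}
\Big(\sum_{k=1}^H a_kb_k^l-\sum_{j=1}^r a_j^*(b_j^*)^l\Big)^2 .
\end{align*}
The polynomial $V$ on $\Omega$ defines the \emph{simplex Vandermonde matrix type
singularity}. Theorem~\ref{thm} below shows that $K$, $D$ and $V$ all have
\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}\dfrac{3r+H-2}{4}&(M=1),\\[2mm]
\dfrac{Mr+H-1}{2}&(M>1),\end{cases}
\qquad
m=\begin{cases}H-r+1&(M=2),\\ 1&(M\ne2).\end{cases}
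\end{equation}

The value of $\lambda$ is the main theorem of Sato and Watanabe
\cite[Theorem~4]{SW}, who attribute the case $r=1$ to Aoyagi. They do not state
the multiplicity. Their proof, the only one of the general case known to us,
passes from $K$ to $V$ through a theorem on non-analytic models and recurrences
for power sums. It then splits the components into clusters by Aoyagi's
decomposition theorem \cite{A10}, treats three types of clusters to bound
$\lambda$ from below, and takes the upper bound from \cite{SW18}. The proof below
uses none of these results. Apart from calculus, it needs only Pinsker's
inequality.

\vskip3mm\noindent
{\bf Remark.} Substituting \eqref{eq:lambda} into \eqref{eq:general} gives the
two formulas for $\E[G_n]$ in \cite[Section~2]{SW}. Here, as there, the expansion
\eqref{eq:general} itself is taken from the general theory and is not reproved.
No proof in this paper depends on it. In particular, the asymptotic form of the
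free energy is derived directly in Corollary~\ref{cor}.

\section{Preparation \& Previous Research}

Several ideas used below are known. The positivity of second moments, and the
use of masses and first moments as coordinates, appear cluster by cluster in
\cite{SW}. For location mixtures, Gassiat and van Handel \cite{GvH} compare the
Hellinger distance with such local moments. Testing a measure against a
nonnegative polynomial that vanishes at given atoms is classical in moment
problems (see \cite{Li}), and Wu and Yang \cite{WY} compare mixing measures by
Hermite interpolation. Zhang and Volgushev \cite{ZV} relate the $\chi^2$
divergence from a finite Gaussian or Poisson mixture to finitely many moments.
Lemmas~\ref{lem:int} and~\ref{lem:comp} are elementary estimates of this kind.
The competition between emptying and merging a redundant component is described
by Rousseau and Mengersen \cite{RM}. The simplification in this paper comes from
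using the integrals of the interpolation polynomials as coordinates
(Lemma~\ref{lem:normal}), so that no clusters have to be formed.

\subsection{Polynomial properties}

Fix a closed box $B\subset\R_{>0}^M$ whose interior contains every $b_k$ of every
$w\in W$. Let $\norm f$ be the $C^2$ norm of $f$ on $B$, and let
$S=\{b_1^*,\dots,b_r^*\}$. Implied constants may depend on $M,H,q,W,B,\varphi$
and on a chosen neighborhood, but not on $w,x,t,n$.

Define the polynomials
\begin{align*}
P(b)&=\prod_{j=1}^r|b-b_j^*|^2, &
Q_j(b)&=\prod_{i\ne j}\frac{|b-b_i^*|^2}{|b_j^*-b_i^*|^2},\\
h_j(b)&=Q_j(b)\,(b-b_j^*), &
g_j(b)&=Q_j(b)-\nabla Q_j(b_j^*)\cdot h_j(b),
\end{align*}
where $h_j$ takes values in $\R^M$. Both $g_j$ and $h_j$ have degree at most
$2r-1$. Since $Q_j$ equals $1$ at $b_j^*$ and vanishes to second order at the
other points of $S$,
\begin{equation}\label{eq:dual}
g_j(b_i^*)=\delta_{ij},\quad \nabla g_j(b_i^*)=0,\quad
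h_j(b_i^*)=0,\quad \nabla h_j(b_i^*)=\delta_{ij}I_M .
\end{equation}
We collect them, leaving out $g_1$, in the map
\[
Y=(g_2,\dots,g_r,h_1,\dots,h_r):\R^M\to\R^d,\qquad d=Mr+r-1 .
\]

If $b_j^*$ is a point of $S$ nearest to $b$, then
$|b-b_i^*|\ge|b_j^*-b_i^*|/2$ for all $i$. Hence
$P(b)\asymp\operatorname{dist}(b,S)^2$ on $B$. Taylor's formula at the nearest
point now gives, uniformly in $f\in C^2(B)$,
\begin{equation}\label{eq:taylor}
f=0\ \text{ and }\ \nabla f=0\ \text{ on }S
\quad\Longrightarrow\quad |f|\lesssim\norm f\,P\ \text{ on }B .
\end{equation}

\begin{lemma}\label{lem:int}
Let $\nu$ be a finite signed measure on $B$ which is nonnegative outside $S$, and
let $f\in C^2(B)$. Then, uniformly in $\nu$ and $f$,
\[
|\nu(f)|\lesssim\norm f\,\big(|\nu(1)|+|\nu(Y)|+\nu(P)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, the polynomial
\[
\tilde f=f(b_1^*)+\sum_{j=2}^r\big(f(b_j^*)-f(b_1^*)\big)g_j
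+\sum_{j=1}^r\nabla f(b_j^*)\cdot h_j
\]
has the same values and gradients as $f$ on $S$. Its coefficients are
$O(\norm f)$, so $|\nu(\tilde f)|\lesssim\norm f(|\nu(1)|+|\nu(Y)|)$, and
$|f-\tilde f|\lesssim\norm fP$ by \eqref{eq:taylor}. Both sides of the last
inequality vanish on $S$, and $\nu\ge0$ elsewhere. Therefore
$|\nu(f-\tilde f)|\lesssim\norm f\,\nu(P)$.
\end{proof}

\subsection{Learning coefficient properties}

We read off the RLCT from a Laplace integral in the standard way.

\begin{lemma}\label{lem:mellin}
Let $\Phi\ge0$ be bounded and measurable, and let $\lambda>0$, $m\ge1$. If
\begin{equation}\label{eq:laplace}
Z_\Phi(t):=\int_We^{-t\Phi(w)}\varphi(w)\,dw\asymp t^{-\lambda}(\log t)^{m-1}
\qquad(t\to\infty),
\end{equation}
then $\Phi$ has RLCT $\lambda$, and $\zeta(-s)\asymp(\lambda-s)^{-m}$ as
$s\uparrow\lambda$. Thus the largest pole of a meromorphic continuation of
$\zeta$ is $-\lambda$, of order $m$.
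\end{lemma}
\begin{proof}
For $s>0$, Tonelli's theorem gives
$\Gamma(s)\zeta(-s)=\int_0^\infty t^{s-1}Z_\Phi(t)\,dt$. We have $Z_\Phi\le1$,
and $\int_1^\infty t^{s-\lambda-1}(\log t)^{m-1}dt$ equals
$\Gamma(m)(\lambda-s)^{-m}$ for $s<\lambda$ and is infinite otherwise.
\end{proof}

\section{Mean Error Function of a Poisson Mixture}

In this section, we compare $K$ with a polynomial. For $w\in\Delta\times B^H$, put
\[
\mu=\sum_{k=1}^Ha_k\delta_{b_k}-\sum_{j=1}^ra_j^*\delta_{b_j^*},\qquad
y=\mu(Y),\qquad N=|y|^2+\mu(P)^2 .
\]
The measure $\mu$ is nonnegative outside $S$, and
\[
\mu(1)=0,\qquad \mu(P)=\sum_{k=1}^Ha_kP(b_k),\qquad
V=\sum_{l\in[0:H+r-1]^M}\mu(b^l)^2 .
\]

\begin{lemma}\label{lem:comp}
On $\Delta\times B^H$ we have $V+N\lesssim D\lesssim K\lesssim N$.
\end{lemma}
\begin{proof}
Write $p=p(\cdot|w)$. The measure $\nu=\rho\mu$ is nonnegative outside $S$ and
satisfies $\nu(b^x)=x!\,(p(x)-q(x))$. Since $1$, $Y$ and $P$ are fixed
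polynomials, $|\nu(1)|+|\nu(Y)|+\nu(P)\lesssim\sqrt D$. Lemma~\ref{lem:int} gives
$|\mu(f)|=|\nu(f/\rho)|\lesssim\sqrt D$ for each fixed polynomial $f$. Hence
$V+N\lesssim D$.

Pinsker's inequality $(\sum_x|p-q|)^2\le2K$ gives $D\le2K$.

Finally, let $A(x)=C^{1+|x|_1}$, with $C$ so large that
$\norm{\rho(b)b^x}\le A(x)$ and $\rho(b)b^x\ge1/A(x)$ on $B$ for all $x$.
Lemma~\ref{lem:int}, applied to $\mu$ and $f=\Po(x|\cdot)$, gives the first of
the bounds
\begin{equation}\label{eq:point}
|p(x)-q(x)|\lesssim\frac{A(x)}{x!}\sqrt N,\qquad
\min\{p(x),q(x)\}\ge\frac1{A(x)\,x!},
\end{equation}
and the second is immediate. Since $\log s\le s-1$,
\[
K\le\sum_xq\Big(\frac qp-1\Big)=\sum_x\frac{(p-q)^2}{p}
\lesssim N\sum_x\frac{A(x)^3}{x!}\lesssim N.\qedhere
\]
\end{proof}

\section{Zeros of Simplex Vandermonde Matrix Type Singularity}

Only one fact about the zero set of $V$ is needed.

\begin{lemma}\label{lem:zero}
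If $V(w)=0$, then $\mu=0$. In particular, the components can be renumbered so
that $a_j>0$ and $b_j=b_j^*$ for all $j\le r$.
\end{lemma}
\begin{proof}
The measure $\mu$ is carried by at most $H+r$ points. For each of them, some
product of at most $H+r-1$ affine functions equals $1$ at that point and $0$ at
the others. If $V(w)=0$, the integral of this product is zero. So $\mu=0$, and
each $b_j^*$ is the position of a component of positive weight.
\end{proof}

We call the components with $k>r$ \emph{redundant}. Their weights need not be
small, and their positions need not be near $S$.

\section{Learning Coefficient (RLCT) of a Poisson Mixture}

We now prove the main theorem.

\begin{theorem}\label{thm}
Under the assumption of Section~\ref{sec:main}, each $\Phi\in\{K,D,V\}$ satisfies
\eqref{eq:laplace} with $\lambda$ and $m$ given by \eqref{eq:lambda}. In
particular, the Poisson mixture and the simplex Vandermonde matrix type
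singularity have RLCT $(3r+H-2)/4$ if $M=1$, and $(Mr+H-1)/2$ if $M>1$.
\end{theorem}

\subsection{Local normal form}

\begin{lemma}\label{lem:normal}
Let $w^0\in W$ be a zero of $V$, numbered as in Lemma~\ref{lem:zero}, and put
$v=(a_k,b_k)_{k>r}$. Then $(y,v)$ is a smooth coordinate system near $w^0$, in
which $y(w^0)=0$ and $\Omega$ is given by $a_k\ge0$ $(k>r)$. On a neighborhood of
$w^0$ in $\Omega$,
\[
K\asymp D\asymp V\asymp N_0:=|y|^2+\sum_{k>r}a_k^2P(b_k)^2 .
\]
\end{lemma}
\begin{proof}
Eliminate $a_1=1-\sum_{k\ge2}a_k$. By \eqref{eq:dual}, at $w^0$,
\[
\frac{\partial y}{\partial(a_2,\dots,a_r,b_1,\dots,b_r)}
=\operatorname{diag}(I_{r-1},\,a_1I_M,\dots,a_rI_M).
\]
Since $a_1,\dots,a_r>0$, this matrix is invertible and the constraints $a_j\ge0$
$(j\le r)$ are inactive. The inverse function theorem gives the coordinates, and
$y(w^0)=0$ by Lemma~\ref{lem:zero}. By Lemma~\ref{lem:comp}, it remains to show
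that $N_0\lesssim V$ and $N\lesssim N_0$.

The entries of $Y$ have degree at most $2r-1\le H+r-1$, so $|y|^2\lesssim V$.
If there is a redundant component, then also $\deg P=2r\le H+r-1$, so
$0\le a_kP(b_k)\le\mu(P)\lesssim\sqrt V$. Thus $N_0\lesssim V$.

Next put $\sigma=\sum_{k>r}a_kP(b_k)$ and $\tau=\max_{j\le r}|b_j-b_j^*|$.
By \eqref{eq:dual} and Taylor's formula,
\[
\mu(h_j)=a_j(b_j-b_j^*)+O(\tau^2)+\sum_{k>r}a_kh_j(b_k)\qquad(j\le r).
\]
The left side is a block of $y$. The last sum is $O(\sqrt\sigma)$ by the
Cauchy--Schwarz inequality, because $\sum_{k>r}a_k\le1$ and $|h_j|^2\lesssim P$
by \eqref{eq:taylor}. Near $w^0$ the weights $a_1,\dots,a_r$ are bounded away
from zero, so $\tau\lesssim|y|+\sqrt\sigma+\tau^2$. On a small neighborhood the
term $\tau^2$ is absorbed by the left side. Hence
\[
\mu(P)\lesssim\tau^2+\sigma\lesssim|y|^2+\sigma\lesssim|y|+\sigma ,
\]
and $N\lesssim|y|^2+\sigma^2\lesssim N_0$.
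\end{proof}

\subsection{One redundant component}

Let $0<\delta\le1$, and let $U$ be either $B$ or a ball in $B$ centered at
$b_1^*$. Consider
\[
J(t)=\int_U\int_0^\delta e^{-ta^2P(b)^2}\,da\,db .
\]
The inner integral is $\asymp\min\{1,(\sqrt t\,P(b))^{-1}\}$, and
$P\asymp\operatorname{dist}(\cdot,S)^2$. Polar coordinates around the points of
$S$ therefore give, as $t\to\infty$,
\begin{equation}\label{eq:J}
J(t)\asymp\int_0^{t^{-1/4}}\!s^{M-1}ds+t^{-1/2}\int_{t^{-1/4}}^1s^{M-3}ds
\asymp\kappa(t):=
\begin{cases}t^{-1/4}&(M=1),\\ t^{-1/2}\log t&(M=2),\\ t^{-1/2}&(M\ge3).\end{cases}
\end{equation}
This order does not depend on $\delta$ or $U$, and it is unchanged when $t$ is
multiplied by a positive constant.

\subsection{RLCT of simplex Vandermonde matrix type singularity}

\begin{proof}[Proof of Theorem~\ref{thm}]
Around each zero of $V$ in $W$, choose an open neighborhood in $\Omega$ on which
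Lemma~\ref{lem:normal} holds, all $b_k$ lie in $B$, and $dw\asymp dy\,dv$. Its
contribution to $Z_\Phi(t)$ is, for some $c>0$, at most a constant times
\[
\int_{\R^d}e^{-ct|y|^2}dy\ \prod_{k>r}\int_B\int_0^1
e^{-cta_k^2P(b_k)^2}da_k\,db_k\ \asymp\ t^{-d/2}\kappa(t)^{H-r}.
\]
Finitely many such neighborhoods cover the zeros. On the rest of $W$, which is
compact, $\Phi\gtrsim V\gtrsim1$, so the contribution is exponentially small.

Conversely, in the coordinates at $w^*$, the set $W$ contains
\[
\{|y|<\delta\}\times\prod_{k>r}\{0\le a_k<\delta,\ |b_k-b_1^*|<\delta\}
\]
for small $\delta$, and there $\varphi\gtrsim1$ and $\Phi\lesssim N_0$. The same
factorization and \eqref{eq:J} bound the integral over this set from below by a
constant times $t^{-d/2}\kappa(t)^{H-r}$. Therefore
\[
Z_\Phi(t)\asymp t^{-d/2}\kappa(t)^{H-r}.
\]
This is \eqref{eq:laplace} with $m$ as in \eqref{eq:lambda} and
\[
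\lambda=\frac{Mr+r-1}2+(H-r)\min\Big\{\frac M4,\frac12\Big\},
\]
which is the value in \eqref{eq:lambda}. Lemma~\ref{lem:mellin} completes the
proof.
\end{proof}

\subsection{Free energy}

The same estimates give the free energy, without any analyticity of $K$.

\begin{corollary}\label{cor}
$\E[F_n]=nL(w_0)+\lambda\log n-(m-1)\log\log n+O(1)$.
\end{corollary}
\begin{proof}
Let $q_n$ be the empirical distribution and $K_n=\sum_xq_n\log(q/p)$, so that
\[
F_n=-\sum_{i=1}^n\log q(X_i)-\log\int_We^{-nK_n}\varphi\,dw .
\]
By \eqref{eq:point} and $N\lesssim K$, we have
$|\log(q/p)|\le|p-q|/\min\{p,q\}\le C'A^2\sqrt K$ for a constant $C'$. Put
$T=C'\sqrt n\sum_xA^2|q_n-q|$, which does not depend on $w$. Then
$n|K_n-K|\le T\sqrt{nK}\le(T^2+nK)/2$, and so
\[
e^{-T^2/2}Z_K(3n/2)\le\int_We^{-nK_n}\varphi\,dw\le e^{T^2/2}Z_K(n/2).
\]
By Minkowski's inequality, $\E[T^2]^{1/2}\le C'\sum_xA^2\sqrt q$, and this sum is
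finite because $q(x)\le A(x)/x!$. Take logarithms and expectations, and apply
Theorem~\ref{thm}.
\end{proof}

\section{Conclusion}

Near every true parameter, the mean error function of a Poisson mixture is
comparable to
\[
|y|^2+\sum_{k>r}a_k^2\prod_{j=1}^r|b_k-b_j^*|^4,\qquad y\in\R^{Mr+r-1}.
\]
Each coordinate of $y$ contributes $1/2$ to the RLCT of the model. Each redundant
component contributes the smaller of $1/2$, the cost of a vanishing weight, and
$M/4$, the cost of joining a true component. This gives the theorem of Sato and
Watanabe and explains its two cases. The two costs are equal exactly when $M=2$,
where the multiplicity is $H-r+1$.

\begin{thebibliography}{99}
\bibitem{SW} K.~Sato and S.~Watanabe, Bayesian generalization error of Poisson
mixture and simplex Vandermonde matrix type singularity, arXiv:1912.13289, 2019.
\bibitem{SW18} K.~Sato and S.~Watanabe, Real log canonical threshold and Bayesian
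generalization error of mixture of Poisson distributions, \emph{IEICE Technical
Report} 117(475), IBISML2017-90, 1--6, 2018.
\bibitem{W01} S.~Watanabe, Algebraic analysis for nonidentifiable learning
machines, \emph{Neural Computation} 13, 899--933, 2001.
\bibitem{W09} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning
Theory}, Cambridge University Press, 2009.
\bibitem{A10} M.~Aoyagi, A Bayesian learning coefficient of generalization error
and Vandermonde matrix-type singularities, \emph{Communications in Statistics --
Theory and Methods} 39, 2667--2687, 2010.
\bibitem{WW} T.~Watanabe and S.~Watanabe, Asymptotic behavior of Bayesian
generalization error in multinomial mixtures, arXiv:2203.06884, 2022.
\bibitem{Ku} Y.~Kurumadani, Real log canonical thresholds at non-singular points,
arXiv:2408.13030, 2024.
\bibitem{GvH} E.~Gassiat and R.~van Handel, The local geometry of finite
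mixtures, \emph{Transactions of the American Mathematical Society} 366,
1047--1072, 2014.
\bibitem{Li} B.~G.~Lindsay, Moment matrices: applications in mixtures,
\emph{Annals of Statistics} 17, 722--740, 1989.
\bibitem{WY} Y.~Wu and P.~Yang, Optimal estimation of Gaussian mixtures via
denoised method of moments, \emph{Annals of Statistics} 48, 1981--2007, 2020.
\bibitem{ZV} Y.~Zhang and S.~Volgushev, Adaptivity of the NPMLE to finitely
discrete mixing distributions in Gaussian/Poisson mixtures, arXiv:2604.12087,
2026.
\bibitem{RM} J.~Rousseau and K.~Mengersen, Asymptotic behaviour of the posterior
distribution in overfitted mixture models, \emph{Journal of the Royal Statistical
Society, Series B} 73, 689--710, 2011.
\end{thebibliography}
\end{document}
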